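\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Cb}{\mathcal{C}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\rot}{\mathrm{rot}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfnz}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{On the hierarchy of calibrations for minimal partitions and minimal networks in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Carioni and Pluda proved that, for points in convex position, a calibration of the Steiner problem by currents with coefficients in a group gives a calibration on a covering space. We prove the opposite implication for every finite subset of the plane, calibrations being bounded measurable fields. Hence in convex position paired calibrations, calibrations on coverings and calibrations for currents are all equivalent. We also show that the implication of Carioni and Pluda can fail when a single point lies inside the convex envelope of the others.
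\end{abstract}

\section{Introduction}

Given a set $S=\{p_1,\ldots,p_n\}$ of $n\geq2$ points of $\R^2$, the \emph{Steiner problem} asks for a shortest connected set containing $S$. We denote the minimal length by $L(S)$.

A calibration certifies that a candidate is minimal by giving a lower bound for $L(S)$ equal to its length. Three versions of the method are available:
the paired calibrations of Lawlor and Morgan~\cite{LM}, the calibrations for currents with coefficients in a group of Marchese and Massaccesi~\cite{MM}, and the calibrations on a covering $Y_n$ of $\R^2\setminus S$ of Carioni and Pluda~\cite{CPcov}, which build on~\cite{ABP,Bra}. The first requires $S$ to be in \emph{convex position}, that is, on the boundary of a convex set. The associated convex relaxations are studied in~\cite{Bon,BOO,CCP}, and local calibrations in~\cite{FHLS,PP}.

\medskip

The three notions were compared by Carioni and Pluda in~\cite{CP}. Their main result \cite[Theorem 3.2]{CP} says that, in convex position, a calibration for currents with the norm $\|\cdot\|_\flat$ of~\cite{MM} produces a calibration on $Y_n$. They consider the same statement plausible for arbitrary $S$, and leave it open. In the opposite direction they obtain a calibration for currents only after replacing $\|\cdot\|_\flat$ by a larger norm $\|\cdot\|_\natural$ \cite[Theorem 3.4]{CP}. For $\|\cdot\|_\flat$ they state that the converse fails, because its size condition consists of $2^{n-1}-1$ inequalities against $n(n-1)/2$ on the covering. This count shows that a given field cannot always be converted pointwise. It does not provide a set $S$ that has one kind of calibration and not the other. To our knowledge neither question has been settled since.

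\medskip

We show that, as far as existence is concerned, the hierarchy is the reverse of the expected one. Call $\Cb_{Y_n}(S)$, $\Cb_\flat(S)$ and $\Cb_\natural(S)$ the best bounds that can be obtained on the covering and with the two norms. In Theorem~\ref{main} we prove that
\[
\Cb_{Y_n}(S)\leq\Cb_\flat(S)\qquad\text{for every finite }S\subset\R^2 .
\]
Thus a calibration on the covering always gives a calibration for currents, with the original norm and without any convexity assumption. The same holds for every other finite covering with a distinguished sheet at infinity. In Theorem~\ref{convex} we deduce that
\[
\Cb_{Y_n}(S)=\Cb_\flat(S)=\Cb_\natural(S)\qquad\text{for $S$ in convex position,}
\]
which turns the main theorem of~\cite{CP} into an equivalence. Finally, Theorem~\ref{counter} answers the open question in the negative. There are sets with exactly one point in the interior of their convex envelope that have a piecewise constant calibration for currents and no calibration on $Y_n$. Moreover the ratio $\Cb_{Y_n}/\Cb_\flat$ can be arbitrarily small.

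The calibration given by Theorem~\ref{main} is the differential of a Lipschitz map. It is a generalized calibration in the sense of \cite[Definition 3.5]{MM}, but we do not prove that it is approximately regular, as the fields in~\cite{CP} are. The counterexamples are valid in both classes.

\medskip

The main step turns a current with real coefficients into a function on the covering, with total variation at most twice the mass. It uses three classical ideas: describing planar flows by distances in the dual graph~\cite{Has}, exchanging the ends of crossing shortest paths (see for instance~\cite{Kle}), and turning numbers of curves on surfaces~\cite{Chi}. We apply them on the universal covering, whose boundary components are cyclically ordered even when the points of $S$ are not. On graphs, currents correspond to the bidirected cut relaxation and partitions to the C\u{a}linescu--Karloff--Rabani relaxation. A link between these two, for a family of planar instances with three terminals, was noticed by Vicari \cite[Section 3.4]{Vic}.

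\medskip

Section~\ref{notions} contains the definitions. In Section~\ref{comparison} we prove the comparison theorems, assuming the main step, which is carried out in Section~\ref{construction}. The counterexamples are in Section~\ref{examples}. Two standard duality lemmas are proved in the Appendix.

\section{Calibrations and the bounds they provide}\label{notions}

We set $M=\R^2\setminus S$ and $\nabla^\perp=(\partial_2,-\partial_1)$.

\subsection{Calibrations on coverings \cite{ABP,Bra,CPcov}}

A \emph{marked covering} is a covering $p:Y\to M$ with a finite number $N$ of sheets, together with a continuous section $s$ over $\R^2\setminus\Conv(S)$. The covering used in~\cite{ABP,CPcov,CP} is the one in which a small loop around any $p_i$ shifts $n$ sheets cyclically by one step. In complex notation it is
\[
Y_n=\Big\{(z,w)\in M\times\mathbb{C}:\ w^n=\prod_{i=1}^n(z-p_i)\Big\},
\]
and $s$ is one of the $n$ branches of $w$ outside $\Conv(S)$.

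\begin{dfnz}
A field $\Phi\in L^\infty(Y,\R^2)$ is \emph{admissible} if $\mathrm{div}\,\Phi=0$ in the sense of distributions and, for a.e.\ $x\in M$, we have $|\Phi(y)-\Phi(y')|\leq2$ for all $y,y'\in p^{-1}(x)$. Its \emph{flux} is
\[
\Fl(\Phi)=\int_{\R^2}\Phi(s(x))\cdot\nabla\chi(x)\,dx ,
\]
where $\chi$ is any smooth function equal to $0$ near $\Conv(S)$ and to $1$ near infinity. We set
\[
\Cb_Y(S)=\tfrac12\sup\{\Fl(\Phi):\Phi\text{ admissible}\}.
\]
An admissible field with $\Fl(\Phi)=2L(S)$ is a \emph{weak calibration on $Y$}.
\end{dfnz}

In~\cite{CPcov,CP} one minimizes the perimeter among sets $E\subset Y_n$ that meet almost every fibre exactly once and coincide with the image of $s$ near infinity. The minimum is $2L(S)$ \cite[Section 2]{CPcov}. A calibration for $E$ is there an approximately regular admissible field with $\int\Phi\cdot D\chi_E=P(E)$, and its existence makes $E$ a minimizer. By the divergence theorem this integral equals $\Fl(\Phi)$. Hence every calibration in the sense of \cite[Definition 2.5]{CP} is a weak calibration.

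\begin{dfnz}
A function $v:Y\to[0,1]$ is a \emph{polygonal competitor} if there is a finite union of segments $G$ such that
\begin{itemize}
\item $v$ is locally constant outside $p^{-1}(G)$;
\item $\sum_{p(y)=x}v(y)=1$ for every $x\in M\setminus G$;
\item $v\circ s=1$ near infinity.
\end{itemize}
\end{dfnz}

If $[v^1],\ldots,[v^N]$ are the jumps of $v$ on the $N$ local sheets, then $|Dv|(Y)=\int_G\sum_j|[v^j]|\,d\Ha^1$. The next lemma is a version of \cite[Theorem 4.2]{CP} for bounded fields. It is proved in the Appendix.

\begin{lemma}\label{weakdual}
Every polygonal competitor $v$ satisfies $2\,\Cb_Y(S)\leq|Dv|(Y)$.
\end{lemma}

\subsection{Calibrations for currents \cite{MM}}

Let $g_1,\ldots,g_{n-1}$ be the canonical basis of $\R^{n-1}$ and let $B=\sum_{i<n}g_i(\delta_{p_i}-\delta_{p_n})$. For $\theta\in\R^{n-1}$ we always put $\theta_n=0$. The norm of~\cite{MM} is
\[
\|\theta\|_\flat=\max_{1\leq i\leq n}\theta_i-\min_{1\leq i\leq n}\theta_i .
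\]
Its unit ball is the convex envelope of the vectors $\pm\sum_{i\in I}g_i$ with $I\subset\{1,\ldots,n-1\}$. The unit ball of the norm $\|\cdot\|_\natural$ of~\cite{CP} is obtained by using only intervals $I$. The symbol $\star$ stands for $\flat$ or $\natural$.

A \emph{polyhedral current} is a finite sum $T=\sum_e\theta_e\,[x_e,y_e]$ of oriented segments with multiplicities $\theta_e\in\R^{n-1}$. Its boundary is $\partial T=\sum_e\theta_e(\delta_{y_e}-\delta_{x_e})$. When the segments do not overlap, its mass is $\mathbb{M}_\star(T)=\sum_e\|\theta_e\|_\star|y_e-x_e|$.

A bounded closed form on $\R^2$ is the differential of a Lipschitz map $\varphi$. In terms of $\varphi$, the requirement that the comass be at most one reads as follows.

\begin{dfnz}
A map $\varphi:\R^2\to\R^{n-1}$ is \emph{$\flat$--admissible} if $\sum_{i\in I}\varphi_i$ is $1$--Lipschitz for every $I\subset\{1,\ldots,n-1\}$. It is \emph{$\natural$--admissible} if this holds for every interval $I$. We set
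\[
B(\varphi)=\sum_{i<n}\big(\varphi_i(p_i)-\varphi_i(p_n)\big),\qquad
\Cb_\star(S)=\sup\{B(\varphi):\varphi\ \star\text{--admissible}\}.
\]
If $\varphi$ is $\star$--admissible and $B(\varphi)=L(S)$, then $d\varphi$ is a \emph{weak $\star$--calibration}.
\end{dfnz}

The least $\flat$--mass of a rectifiable current $T$ with coefficients in $\Z^{n-1}$ and boundary $B$ is $L(S)$ \cite[Theorem 2.4]{MM}. Since $T(d\varphi)=B(\varphi)$, we have $\Cb_\flat(S)\leq L(S)$, and a weak $\flat$--calibration calibrates every minimizer. The same is true of $\|\cdot\|_\natural$ for a suitable labelling of $S$ \cite[Lemma 3.3]{CP}. Clearly $\Cb_\flat(S)\leq\Cb_\natural(S)$.

We use the following form of the duality of~\cite{Fed} and \cite[Section 4]{MM}, also proved in the Appendix.

\begin{lemma}\label{dual}
The supremum defining $\Cb_\star(S)$ is attained. It equals the infimum of $\mathbb{M}_\star(T)$ among polyhedral currents with $\partial T=B$.
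\end{lemma}

\subsection{Paired calibrations \cite{LM}}\label{paired}

Let $S$ lie on the boundary of a bounded open convex set $\Omega$, labelled anticlockwise, with indices modulo $n$. A \emph{weak paired calibration} is a family of fields $2\nabla^\perp\psi_1,\ldots,2\nabla^\perp\psi_n$, where the $\psi_i$ are Lipschitz on $\overline\Omega$, all differences $\psi_i-\psi_j$ are $1$--Lipschitz, and
\[
\sum_{i=1}^n\big(\psi_i(p_{i+1})-\psi_i(p_i)\big)=L(S).
\]
For approximately regular fields the divergence theorem shows that this identity is the usual condition on the interfaces of a minimal partition.

Let $\pr$ be the nearest point projection onto $\overline\Omega$. As in~\cite{CP}, the formulas $\varphi_i=(\psi_{i-1}-\psi_i)\circ\pr$ and $\psi_k=-(\varphi_1+\dots+\varphi_k)$ turn weak paired calibrations into weak $\natural$--calibrations and conversely.

\section{Comparison of the three notions}\label{comparison}

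\textbf{Coverings never give more than currents}

\medskip

The comparison rests on the following proposition, whose proof is deferred to Section~\ref{construction}.

\begin{prop}\label{key}
Let $Y$ be a marked covering and let $T$ be a polyhedral current with $\partial T=B$. Then there is a polygonal competitor $v$ with $|Dv|(Y)\leq2\,\mathbb{M}_\flat(T)$.
\end{prop}

\begin{thm}\label{main}
For every finite set $S\subset\R^2$ and every marked covering $Y$,
\[
\Cb_Y(S)\leq\Cb_\flat(S).
\]
In particular, if there is a weak calibration on $Y$ (for instance a calibration on $Y_n$ in the sense of~\cite{CP}), then there is a weak $\flat$--calibration.
\end{thm}

\begin{proof}
By Lemma~\ref{weakdual} and Proposition~\ref{key}, $\Cb_Y(S)\leq\mathbb{M}_\flat(T)$ for every polyhedral $T$ with boundary $B$. Lemma~\ref{dual} then gives the inequality. If a weak calibration on $Y$ exists, then $L(S)\leq\Cb_Y(S)\leq\Cb_\flat(S)\leq L(S)$. A map attaining $\Cb_\flat(S)$ therefore gives a weak $\flat$--calibration.
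\end{proof}

\noindent\textbf{Equivalence in convex position}

\begin{thm}\label{convex}
Let $S$ lie on the boundary of a bounded open convex set $\Omega$, labelled anticlockwise. Then
\[
\Cb_{Y_n}(S)=\Cb_\flat(S)=\Cb_\natural(S)=\tfrac12\inf\{|Dv|(Y_n):v\text{ polygonal competitor}\}.
\]
Moreover the following are equivalent:
\begin{itemize}
\item[(i)] there is a weak paired calibration;
\item[(ii)] there is a weak calibration on $Y_n$;
\item[(iii)] there is a weak $\flat$--calibration;
\item[(iv)] there is a weak $\natural$--calibration;
\item[(v)] no polygonal competitor has $|Dv|(Y_n)<2L(S)$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{weakdual}, Proposition~\ref{key} and Lemma~\ref{dual},
\[
\Cb_{Y_n}(S)\leq\tfrac12\inf_v|Dv|(Y_n)\leq\Cb_\flat(S)\leq\Cb_\natural(S).
\]
To close the chain, we associate to each $\natural$--admissible $\varphi$ an admissible field with flux $2B(\varphi)$. This is the construction of \cite[Theorem 3.2]{CP}, extended outside $\Omega$.

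Let $R_i$ be a closed half--line leaving $p_i$ in the direction of an outer normal to $\Omega$. Since $\pr(R_i)=\{p_i\}$, these half--lines are disjoint. Their complement is simply connected, so over it $Y_n$ splits into sheets $s_k$, $k\in\Z/n\Z$. We number them so that crossing any $R_i$ anticlockwise leads from $s_k$ to $s_{k+1}$. After a shift of the numbering, $s=s_i$ on the arc of a large circle that goes from $R_i$ to $R_{i+1}$.

Put $\psi_0=0$ and $\psi_k=-(\varphi_1+\dots+\varphi_k)\circ\pr$ for $1\leq k\leq n-1$. Define $\Phi=2\nabla^\perp\psi_k$ on the sheet $s_k$. The differences $\psi_j-\psi_k$ are $1$--Lipschitz, which is the size condition. The divergence vanishes on each sheet. Near a point above $R_i\setminus\{p_i\}$, consider the function equal to $\psi_k-\psi_k(p_i)$ on one side and to $\psi_{k+1}-\psi_{k+1}(p_i)$ on the other. Both expressions vanish on $R_i$, so this function is Lipschitz, and $\mathrm{div}\,\Phi=0$ there too. Integrating on large circles we get
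\[
\tfrac12\Fl(\Phi)=\sum_{i=1}^n\big(\psi_i(p_{i+1})-\psi_i(p_i)\big)=\sum_{i=1}^n(\psi_{i-1}-\psi_i)(p_i)=B(\varphi).
\]

The four quantities therefore coincide. By Lemma~\ref{dual} and the construction above, the three suprema are attained. Hence each of (ii)--(v) says that the common value is $L(S)$. The equivalence of (i) and (iv) was recalled in Section~\ref{paired}.
\end{proof}

\begin{rem}
The implication (v)$\Rightarrow$(ii) is a converse to \cite[Theorem 4.2]{CP}. In convex position, a competitor with finitely many values, like the one of \cite[Example 5.1]{CP}, is the only possible obstruction to a weak calibration.
\end{rem}

\begin{rem}
Mollification preserves $\flat$--admissibility, so $\Cb_\flat(S)$ is also the supremum over smooth maps. The inequality of Theorem~\ref{main} thus holds whatever regularity is required of the closed forms. Lipschitz potentials are needed only to attain the supremum.
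\end{rem}

\section{From real currents to functions on a covering}\label{construction}

In this section we prove Proposition~\ref{key}.

After a translation and a dilation, $p_n=0$ and the support of $T$ lies in the interior of a closed convex polygon $Q$ contained in the open unit disc $\D$. We triangulate $Q$ so that the points of $S$ are vertices and $T$ is a combination of edges. Edges not used by $T$ have multiplicity zero. The \emph{faces} are the open triangles and the annulus $O=\overline\D\setminus Q$.

\subsection{The universal covering and its boundary}

Let $X=\overline\D\setminus S$ and let $\Pi:\widetilde X\to X$ be its universal covering. We use the standard model
\[
\widetilde X=\Hp\cup J,
\]
where $\Hp$ is the upper half--plane, $J\subset\R$ is open, $J=\Pi^{-1}(\partial\D)$, and $\Pi$ is holomorphic with $\Pi'\neq0$ in a neighbourhood of $\widetilde X$. To obtain it, put the hyperbolic metric on the sphere punctured at $S$ and at its reflection in $\partial\D$. Then $\partial\D$ is a geodesic, so $\widetilde X$ is a convex region of the hyperbolic disc bounded by a locally finite family of disjoint geodesics. Map its interior conformally onto $\Hp$, sending an ideal boundary point to $\infty$, and use Schwarz reflection.

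A \emph{cell} is a connected component of the preimage of a face. Cells above a triangle project homeomorphically. Cells above $O$ are called \emph{outer}, and $\Out$ denotes their set. Since $O$ deformation retracts onto $\partial\D$, each outer cell contains exactly one component of $J$. We order $\Out$ by the position of these intervals on $\R$.

A \emph{crosscut} of $X$, $\widetilde X$ or $\overline\Hp$ is a smooth embedded oriented arc that meets the boundary exactly at its two ends, and does so orthogonally.

\begin{lemma}\label{rotation}
There is a function $m:\Out\to\Z$ such that
\begin{equation}\label{defr}
r(a,b):=m(b)-m(a)+\mathbf{1}_{\{b<a\}}
\end{equation}
has the following properties.
\begin{itemize}
\item[(i)] $r(Aa,Ab)=r(a,b)$ for every deck transformation $A$.
\item[(ii)] Suppose that a crosscut of $X$ has a lift going from $a$ to $b\neq a$. Then $r(a,b)=0$ if $p_n$ is on the left of the crosscut, and $r(a,b)=1$ if $p_n$ is on its right.
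\end{itemize}
\end{lemma}

\begin{proof}
Write $\rot(\beta)$ for the total signed turning of the tangent of an arc $\beta$. If $\beta$ is a crosscut of $\overline\Hp$ from $x$ to $x'$, Hopf's theorem on turning tangents gives
\begin{equation}\label{hopf}
\rot(\beta)=2\pi\,\mathbf{1}_{\{x'<x\}}-\pi .
\end{equation}

Since $0\notin X$, we can write $\Pi=e^{i\zeta}$ with $\zeta$ holomorphic on $\widetilde X$. We have $\zeta'\neq0$, $\mathrm{Im}\,\zeta>0$ in $\Hp$ and $\mathrm{Im}\,\zeta=0$ on $J$. Hence $\zeta'>0$ on $J$. Fix a continuous determination of $\arg\zeta'$ on $\widetilde X$. On $a\cap J$ it is a constant multiple of $2\pi$, which we call $2\pi m(a)$.

Let $\beta$ be any crosscut of $\widetilde X$ from $a$ to $b\neq a$, for example a half circle. The chain rule and~\eqref{hopf} give
\begin{equation}\label{rrot}
\rot(\zeta\circ\beta)=\rot(\beta)+2\pi\big(m(b)-m(a)\big)=2\pi\,r(a,b)-\pi .
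\end{equation}
A deck transformation $A$ is conformal up to $J$, so it maps crosscuts to crosscuts. Also $\zeta\circ A-\zeta$ is constant. Thus (i) follows from~\eqref{rrot} and $r(a,a)=0$.

Now let $\beta$ be a lift of a crosscut $\gamma$ of $X$, and let $W$ be the component of $\D\setminus\gamma$ that does not contain $0$. A branch of $-i\log$ maps $\overline W$ homeomorphically into $\overline\Hp$, preserves the orientation, and sends $\gamma$ to $\zeta\circ\beta$. So $\zeta\circ\beta$ is a crosscut of $\overline\Hp$, and the image of $W$ is its bounded side. If $0$ is on the left of $\gamma$, the bounded side is on the right. Then the final point of $\zeta\circ\beta$ is larger than the initial one, and $\rot(\zeta\circ\beta)=-\pi$. In the other case $\rot(\zeta\circ\beta)=\pi$. By~\eqref{rrot} this proves (ii).
\end{proof}

Directly from~\eqref{defr} we also have
\begin{equation}\label{rprop}
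r(a,b)\leq r(a,a')+r(a',b),\qquad r(a,b)+r(b,a)=1\quad\text{if }a\neq b.
\end{equation}

\subsection{The distance induced by the current}

A \emph{walk} is a finite sequence of steps, each going from a cell to an adjacent one across a specified lifted edge. To define the \emph{cost} of a step, orient the crossed edge from the right to the left of the walker. If $\theta$ is its multiplicity in $T$ with this orientation, the cost is $\max_{1\leq i\leq n}\theta_i$. It is nonnegative because $\theta_n=0$.

The cost $\ell(\gamma)$ of a walk $\gamma$ is the sum of the costs of its steps. Let $d(c,c')$ be the infimum of the costs of the walks from $c$ to $c'$. Then $d$ is finite, is invariant under deck transformations and satisfies the triangle inequality. It need not be symmetric. If $c$ and $c'$ are the two sides of a lift of the edge $e$, then
\begin{equation}\label{edge}
d(c,c')+d(c',c)\leq\|\theta_e\|_\flat .
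\end{equation}

The hypothesis $\partial T=B$ enters through the next lemma.

\begin{lemma}\label{dr}
For all $a,b\in\Out$ we have $d(a,b)\geq r(a,b)$.
\end{lemma}

\begin{proof}
We show that $\ell(\gamma)\geq r(a,b)$ for every walk $\gamma$ from $a$ to $b$, by induction on the number $k$ of steps. The case $k=0$ is trivial.

Let $k\geq1$ and let $c_0=a,\ldots,c_k=b$ be the cells visited. Let $j$ be the first index such that $\Pi(c_j)=\Pi(c_i)$ for some $i<j$. It exists because $\Pi(c_k)=\Pi(c_0)$. Write $\gamma=\alpha\sigma\beta$, where $\sigma$ is the part from $c_i$ to $c_j$. Choose a deck transformation $A$ with $Ac_i=c_j$ and put $a'=Aa$. The walk $(A\alpha)\beta$ goes from $a'$ to $b$ in fewer than $k$ steps, so
\[
\ell(\gamma)-\ell(\sigma)\geq r(a',b).
\]
By~\eqref{rprop} it remains to prove that $\ell(\sigma)\geq r(a,a')$. This is clear if $a'=a$, so assume $a'\neq a$.

The projection of $\sigma$ is a closed walk through distinct faces. It could use an edge twice only by entering a triangle and leaving it at once through the same edge. In that case $c_j=c_i$ and $a'=a$, which we have excluded. Hence the projection can be drawn as a Jordan curve $\hat\sigma\subset\D$ that avoids the vertices and crosses each of its edges once.

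If $i>0$, the projection of $\alpha$ passes through distinct faces, and only the last of them is met by $\hat\sigma$. We draw it as a simple arc $\hat\alpha$ that starts on $\partial\D$ and meets $\hat\sigma$ only at its final point. If $i=0$, we let $\hat\alpha$ be any such arc inside $O$. In both cases the loop $\hat\alpha\hat\sigma\hat\alpha^{-1}$ has a lift going from $a$ to $a'$.

Separate slightly the two copies of $\hat\alpha$ and smooth the corners. The result is a crosscut of $X$ that still has a lift from $a$ to $a'$. Each point of $S$ lies on the same side of this crosscut as of $\hat\sigma$.

If $p_n$ is on the left, Lemma~\ref{rotation} gives $r(a,a')=0\leq\ell(\sigma)$. If $p_n$ is on the right, then $r(a,a')=1$. In this case some point $p_h$ is on the left: otherwise the crosscut would be homotopic in $X$, with fixed ends, to an arc of $\partial\D$, and we would have $a'=a$. Orient the edges crossed by $\hat\sigma$ from right to left. The sum of the $h$--th components of their multiplicities is the total weight that $\delta_{p_h}-\delta_{p_n}$ gives to the left side of $\hat\sigma$, which is $1$. Therefore $\ell(\sigma)\geq1$.
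\end{proof}

We also need the exchange property of shortest paths in a disc.

\begin{lemma}\label{monge}
Let $c,c'$ be cells, let $t\in\R$, and let $a_1,a_2,a_3,a_4\in\Out$ be distinct and increasing up to a cyclic permutation. Then it is impossible that $d(a_j,c)-d(a_j,c')$ is smaller than $t$ for $j=1,3$ and larger than $t$ for $j=2,4$.
\end{lemma}

\begin{proof}
Take walks from $a_1,a_3$ to $c$ and from $a_2,a_4$ to $c'$, each optimal up to $\varepsilon$. Draw them as curves in $\widetilde X$ starting on $J$. The first two form a path from $a_1\cap J$ to $a_3\cap J$, and the last two form a path from $a_2\cap J$ to $a_4\cap J$. These paths lie in $\overline\Hp$ and their ends are interlaced, so they meet. Hence for some odd $i$ and some even $j$, the walks from $a_i$ and $a_j$ visit a common cell. Exchanging their final parts gives
\[
d(a_i,c')+d(a_j,c)\leq d(a_i,c)+d(a_j,c')+2\varepsilon .
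\]
For small $\varepsilon$ this contradicts the assumed strict inequalities.
\end{proof}

\subsection{Construction of the competitor}

For $a\in\Out$ and any cell $c$ define
\[
w_a(c)=\min\Big\{1,\ \inf_{b\in\Out\setminus\{a\}}\big(r(a,b)+d(b,c)-d(a,c)\big)\Big\},
\qquad u_a(c)=\max\{w_a(c),0\}.
\]

\begin{lemma}\label{weights}
For all cells $c,c'$, all $a\in\Out$ and all deck transformations $A$:
\begin{itemize}
\item[(i)] $u_{Aa}(Ac)=u_a(c)$;
\item[(ii)] $u_a(a)=1$;
\item[(iii)] $\sum_{a\in\Out}u_a(c)\leq1$;
\item[(iv)] $\sum_{a\in\Out}\big(u_a(c)-u_a(c')\big)^+\leq d(c,c')+d(c',c)$.
\end{itemize}
\end{lemma}

\begin{proof}
Property (i) follows from the invariance of $r$ and $d$. For $b\neq a$, Lemma~\ref{dr} and~\eqref{rprop} give
\[
d(b,c)+d(c,a)\geq d(b,a)\geq r(b,a)=1-r(a,b).
\]
Hence $w_a(c)\geq1-d(a,c)-d(c,a)$. This shows that $w_a(c)$ is finite and proves (ii).

Order $\Z\times\Out$ lexicographically, write $(k,a)+1=(k+1,a)$, and set
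\[
f_c(k,a)=k+m(a)+d(a,c).
\]
Let $\xi=(k,a)$. The first element larger than $\xi$ with second entry $b$ is $(k+\mathbf{1}_{\{b<a\}},b)$ if $b\neq a$, and $\xi+1$ if $b=a$. By~\eqref{defr}, $w_a(c)=\inf_{\eta>\xi}f_c(\eta)-f_c(\xi)$. Consequently
\begin{equation}\label{jump}
u_a(c)=\inf_{\eta>\xi}f_c(\eta)-\inf_{\eta\geq\xi}f_c(\eta),
\end{equation}
and both infima are finite.

It suffices to prove (iii) and (iv) for sums over finitely many outer cells $b_1<\dots<b_q$. Define sets $U_i$, $i\geq1$, by
\[
U_{2j-1}=\{\eta\geq(0,b_j)\},\quad U_{2j}=\{\eta>(0,b_j)\}\quad(1\leq j\leq q),\qquad U_{i+2q}=U_i+1 .
\]
These sets decrease, so $D_i(c):=\inf_{U_i}f_c$ is nondecreasing in $i$. Moreover $D_{i+2q}(c)=D_i(c)+1$, and $u_{b_j}(c)=D_{2j}(c)-D_{2j-1}(c)$ by~\eqref{jump}. This proves (iii).

For (iv), put $\delta_i=D_i(c)-D_i(c')$. This sequence has period $2q$. By the triangle inequality,
\begin{equation}\label{range}
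-d(c,c')\leq\delta_i\leq d(c',c).
\end{equation}
Let $\kappa(t)$ be the number of indices $i\in\{1,\ldots,2q\}$ with $\delta_i<t<\delta_{i+1}$. Then
\[
\sum_{j=1}^q\big(u_{b_j}(c)-u_{b_j}(c')\big)^+=\sum_{j=1}^q(\delta_{2j}-\delta_{2j-1})^+
\leq\sum_{i=1}^{2q}(\delta_{i+1}-\delta_i)^+=\int_\R\kappa(t)\,dt .
\]
In view of~\eqref{range}, it is enough to show that $\kappa(t)\leq1$ for every $t$.

Suppose that two indices $i<i'$ are counted by $\kappa(t)$. Then
\[
i<i+1<i'<i'+1<i+2q,
\]
and along these five indices $\delta$ is alternately below and above $t$. Call $V_1\supset\dots\supset V_5=V_1+1$ the corresponding sets. Put $F_j=f_c$ for odd $j$ and $F_j=f_{c'}+t$ for even $j$. The alternation says that $\inf_{V_j}F_j<\inf_{V_j}F_{j+1}$ for $j=1,\ldots,5$. So for $j=1,\ldots,4$ we can choose $\eta_j\in V_j$ with
\[
F_j(\eta_j)<\inf_{V_j}F_{j+1}\leq\inf_{V_{j+1}}F_{j+1}<\inf_{V_{j+1}}F_j .
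\]
In particular $\eta_j\notin V_{j+1}$ and $F_j(\eta_j)<F_{j+1}(\eta_j)$.

The sets $V_j$ are upward closed, so the first fact gives $\eta_1<\eta_2<\eta_3<\eta_4<\eta_1+1$. The second entries $a_1,\ldots,a_4$ of these points are therefore distinct and increasing up to a cyclic permutation. The second fact says that $d(a_j,c)-d(a_j,c')$ is smaller than $t$ for odd $j$ and larger than $t$ for even $j$. This contradicts Lemma~\ref{monge}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
The section $s$ is defined on $O$, and $\widetilde X$ is simply connected. Hence for each $a\in\Out$ there is a unique continuous map $\rho_a:\widetilde X\to Y$ such that $p\circ\rho_a=\Pi$ and $\rho_a=s\circ\Pi$ on $a$. By uniqueness, $\rho_{Aa}\circ A=\rho_a$ for every deck transformation $A$.

Let $y\in Y$ lie above a face. Choose $z\in\widetilde X$ with $\Pi(z)=p(y)$, let $c$ be the cell of $z$, and set
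\[
v(y)=\sum_{a:\ \rho_a(z)=y}u_a(c)+\frac1N\Big(1-\sum_{a\in\Out}u_a(c)\Big).
\]
By Lemma~\ref{weights}(i) this does not depend on $z$. By (iii) we have $v\geq0$, and by construction the values of $v$ on a fibre add up to $1$. By (ii) and (iii), $v\circ s=1$ on $O$. Outside $\overline\D$ we let $v$ be the characteristic function of the image of $s$.

Consider a small disc in $\D\setminus S$ and one of its lifts to $\widetilde X$. Each $\rho_a$ maps this lift onto one of the $N$ sheets of $Y$ above the disc. This divides $\Out$ into classes $\Out_1,\ldots,\Out_N$, which do not depend on the point of the disc. Taking the disc inside a face, we see that $v$ is locally constant there. So $v$ is a polygonal competitor.

Now centre the disc at an interior point of an edge $e$. Let $c,c'$ be the two cells met by its lift and put $\Delta_a=u_a(c)-u_a(c')$. The jump on the $j$--th sheet is
\[
[v^j]=\sum_{a\in\Out_j}\Delta_a-\frac1N\sum_{a\in\Out}\Delta_a .
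\]
Apply Lemma~\ref{weights}(iv) to $(c,c')$ and to $(c',c)$, and then~\eqref{edge}. This gives
\[
\sum_{j=1}^N|[v^j]|\leq\sum_a|\Delta_a|+\Big|\sum_a\Delta_a\Big|
=2\max\Big\{\sum_a\Delta_a^+,\ \sum_a\Delta_a^-\Big\}\leq2\|\theta_e\|_\flat .
\]
Integrating along the edges we conclude that $|Dv|(Y)\leq2\,\mathbb{M}_\flat(T)$.
\end{proof}

\section{Examples calibrated by currents but not on coverings}\label{examples}

We now show that convex position cannot be removed from \cite[Theorem 3.2]{CP}, and hence from Theorem~\ref{convex}.

\begin{thm}\label{counter}
\leavevmode
\begin{itemize}
\item[(i)] For every sufficiently large $n$ there is a set $S$ of $n$ points, exactly one of which is in the interior of $\Conv(S)$, that has a piecewise constant $\flat$--calibration and no weak calibration on $Y_n$.
\item[(ii)] For every $\varepsilon>0$ there is a set $S$ with a piecewise constant $\flat$--calibration such that $\Cb_Y(S)\leq\varepsilon\,\Cb_\flat(S)$ for every marked covering $Y$.
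\end{itemize}
\end{thm}

The piecewise constant forms in the statement are calibrations in the sense of both~\cite{MM} and~\cite{CP}. The obstruction on the covering comes from spreading a competitor evenly over the sheets.

\begin{lemma}\label{perimeter}
If $S$ is not contained in a line and $Y$ has $N$ sheets, then
\[
\Cb_Y(S)\leq\Big(1-\frac1N\Big)\,\Ha^1(\partial\,\Conv(S)).
\]
\end{lemma}

\begin{proof}
Let $v=1/N$ above $\Conv(S)$, and elsewhere let $v$ be the characteristic function of the image of $s$. Along $\partial\,\Conv(S)$ the absolute values of the jumps add up to $2(1-1/N)$. Now apply Lemma~\ref{weakdual}.
\end{proof}

Currents, on the other hand, can follow any gently bending curve.

\begin{lemma}\label{gentle}
There is $\varepsilon_0>0$ with the following property. Let $n\geq30$ and let the points $p_i$, $i\in\Z/n\Z$, satisfy:
\begin{itemize}
\item[(a)] $|p_{i+1}-p_i|=1$;
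\item[(b)] the angle between $p_i-p_{i-1}$ and $p_{i+1}-p_i$ is at most $\varepsilon_0$;
\item[(c)] $|p_i-p_j|\geq9$ whenever the cyclic distance between $i$ and $j$ is at least $10$.
\end{itemize}
Then $L(S)=n-1$, and there is a piecewise constant $\flat$--calibration with compact support.
\end{lemma}

\begin{proof}
Let $\nu_i$ be the rotation of $p_{i+1}-p_i$ by $\pi/2$, and put
\[
q_i^\pm=\tfrac12(p_i+p_{i+1})\pm\nu_i,\qquad z_i^\pm=p_i\pm3\nu_i .
\]
For each choice of sign, which we omit, consider the four closed triangles of index $i$
\[
p_ip_{i+1}q_i,\qquad p_iq_{i-1}q_i,\qquad z_iq_{i-1}q_i,\qquad z_iz_{i+1}q_i .
\]
In the straight model $p_i=(i,0)$ they triangulate the strip $\R\times[-3,3]$.

We claim that for small $\varepsilon_0$ they form a simplicial complex also in our situation. The triangles of index $i$ lie within distance $4$ of $p_i$. By (c), two triangles are disjoint if their indices are at cyclic distance at least $10$. The triangles with index at distance at most $9$ from $i$ depend only on $p_{i-10},\ldots,p_{i+11}$. After a rigid motion, these points converge to those of the straight model as $\varepsilon_0\to0$, uniformly in $i$ and $n$. A finite simplicial complex in the plane stays embedded when its vertices are slightly moved, and the claim follows.

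Every edge other than the $z_iz_{i+1}$ belongs to two triangles. So the boundary of the union of the triangles is contained in the segments $z_iz_{i+1}$.

Let $\varphi_i$ be affine on each triangle, equal to $1$ at $p_i$, to $\frac12$ at $q_{i-1}^\pm$ and $q_i^\pm$, and to $0$ at all other vertices. Extended by zero, it is continuous and piecewise affine on $\R^2$.

On $p_ip_{i+1}q_i$ the only nonzero gradients are $\nabla\varphi_{i+1}=-\nabla\varphi_i=p_{i+1}-p_i$. Hence every sum $\sum_{j\in I}\nabla\varphi_j$ has norm at most $1$ there. On the other triangles of the upper half of the straight model the nonzero gradients are
\[
\begin{array}{c|ccc}
 &\nabla\varphi_{i-1}&\nabla\varphi_i&\nabla\varphi_{i+1}\\ \hline
p_iq_{i-1}q_i&(-1/2,\,1/4)&(0,\,-1/2)&(1/2,\,1/4)\\
z_iq_{i-1}q_i&(-1/2,\,-1/8)&(0,\,-1/4)&(1/2,\,-1/8)\\
z_iz_{i+1}q_i&(0,\,0)&(0,\,-1/4)&(0,\,-1/4)
\end{array}
\]
and the lower half is symmetric. In each row every subsum has both coordinates in $[-\frac12,\frac12]$, so its norm is at most $1/\sqrt2$. The gradients depend continuously on the vertices, so these norms stay below $1$ when $\varepsilon_0$ is small.

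Therefore $\varphi=(\varphi_1,\ldots,\varphi_{n-1})$ is $\flat$--admissible, and $B(\varphi)=n-1$. The polygonal path $p_1\ldots p_n$ has length $n-1$, so $B(\varphi)=L(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{counter}]
(i) Start from a regular $n$--gon with unit sides, and reflect one vertex across the line through its two neighbours. Let $S$ be the resulting set. The sides still have length one, and consecutive sides make angles of at most $4\pi/n$. Points at cyclic distance at least $10$ are at distance at least
\[
\frac{\sin(10\pi/n)}{\sin(\pi/n)}-2\sin(\pi/n),
\]
which tends to $10$. For large $n$, Lemma~\ref{gentle} gives a piecewise constant calibration and $L(S)=n-1$.

The reflected vertex is the only point of $S$ in the interior of $\Conv(S)$. The perimeter of $\Conv(S)$ is $n-2+2\cos(\pi/n)<n$. By Lemma~\ref{perimeter}, $\Cb_{Y_n}(S)<n-1=L(S)$, so there is no weak calibration on $Y_n$.

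(ii) Take a smooth Jordan curve $\Gamma\subset\D$ of length $\Lambda>2\pi/\varepsilon$, parametrized periodically by arclength. For small $h$, let $\tau_h(t)$ be the first parameter after $t$ with $|\Gamma(\tau_h(t))-\Gamma(t)|=h$. It is continuous in $(t,h)$, and $h\leq\tau_h(t)-t\leq h+O(h^3)$. For large $n$ the intermediate value theorem gives $h\in[\Lambda/(2n),\Lambda/n]$ such that the $n$--th iterate of $\tau_h$ sends $0$ to $\Lambda$. We obtain an equilateral $n$--gon of side $h$ inscribed in $\Gamma$, and $nh\to\Lambda$ as $n\to\infty$. Let $S$ be its set of vertices.

Consecutive sides make angles $O(h)$. Since $\Gamma$ is smooth and embedded, there is $c>0$ such that two points at distance $t$ along $\Gamma$ are at Euclidean distance at least $\min\{\frac9{10}t,c\}$. For large $n$, Lemma~\ref{gentle} therefore applies to $h^{-1}S$. Scaling back, $S$ has a piecewise constant calibration, and $\Cb_\flat(S)=(n-1)h>2\pi/\varepsilon$ for large $n$. On the other hand $\Conv(S)\subset\D$, so $\Cb_Y(S)\leq2\pi$ for every marked covering, by Lemma~\ref{perimeter}.
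\end{proof}

\section*{Appendix: The two duality lemmas}

\begin{proof}[Proof of Lemma~\ref{weakdual}]
Let $\Phi$ be admissible. Choose $\chi$ with values in $[0,1]$, vanishing on a disc that contains a neighbourhood of $S\cup G$ and outside which $v\circ s=1$. Let $\eta_\varepsilon$ be a smooth function with values in $[0,1]$ and $|\nabla\eta_\varepsilon|\leq2/\varepsilon$, equal to $0$ within distance $\varepsilon$ of $S$ and to $1$ beyond distance $2\varepsilon$. Then $\eta=((1-\chi)\eta_\varepsilon)\circ p$ has compact support in $Y$.

For $\delta<\varepsilon/2$, mollify $\Phi$ at scale $\delta$ on each local sheet. Near the support of $\eta$, the resulting field $\Phi_\delta$ is smooth, is divergence free and satisfies the size condition. Hence $\int_Y\Phi_\delta\cdot D(\eta v)=0$, that is,
\[
\int_Y\eta\,\Phi_\delta\cdot Dv=-\int_Yv\,\Phi_\delta\cdot\nabla\eta
=\int_{\R^2}\Phi_\delta(s(x))\cdot\nabla\chi\,dx+O(\varepsilon),
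\]
with an error that is uniform in $\delta$.

At a point of $G$ with normal $\nu$, the numbers $t_j=\Phi_\delta^j\cdot\nu$ on the $N$ sheets lie in some interval $[t_0-1,t_0+1]$. Since $\sum_j[v^j]=0$,
\[
\sum_jt_j[v^j]=\sum_j(t_j-t_0)[v^j]\leq\sum_j|[v^j]| .
\]
So $\int_Y\eta\,\Phi_\delta\cdot Dv\leq|Dv|(Y)$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\Fl(\Phi)\leq|Dv|(Y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{dual}]
If $\varphi$ is $\star$--admissible and $\partial T=B$, then
\[
B(\varphi)=\sum_e\theta_e\cdot\big(\varphi(y_e)-\varphi(x_e)\big)\leq\mathbb{M}_\star(T).
\]
Conversely, on the vector space of boundaries of polyhedral currents consider the seminorm $\mathcal{N}(\mu)=\inf\{\mathbb{M}_\star(T):\partial T=\mu\}$. By the Hahn--Banach theorem there is a linear functional $\lambda\leq\mathcal{N}$ with $\lambda(B)=\mathcal{N}(B)$. Define $\varphi_i(x)=\lambda\big(g_i(\delta_x-\delta_{p_n})\big)$. For every $I$,
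\[
\sum_{i\in I}\big(\varphi_i(y)-\varphi_i(x)\big)=\lambda\Big(\sum_{i\in I}g_i(\delta_y-\delta_x)\Big)\leq\Big\|\sum_{i\in I}g_i\Big\|_\star|y-x| .
\]
So $\varphi$ is $\star$--admissible, and $B(\varphi)=\lambda(B)=\mathcal{N}(B)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABP} S.~Amato, G.~Bellettini and M.~Paolini, \emph{Constrained BV functions on covering spaces for minimal networks and Plateau's type problems}, Adv. Calc. Var. \textbf{10} (2017), 25--47.

\bibitem{Bon} M.~Bonafini, \emph{Convex relaxation and variational approximation of the Steiner problem: theory and numerics}, Geom. Flows \textbf{3} (2018), 19--27.

\bibitem{BOO} M.~Bonafini, G.~Orlandi and \'E.~Oudet, \emph{Variational approximation of functionals defined on 1-dimensional connected sets: the planar case}, SIAM J. Math. Anal. \textbf{50} (2018), 6307--6332.

\bibitem{Bra} K.~Brakke, \emph{Soap films and covering spaces}, J. Geom. Anal. \textbf{5} (1995), 445--514.

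\bibitem{CPcov} M.~Carioni and A.~Pluda, \emph{Calibrations for minimal networks in a covering space setting}, ESAIM Control Optim. Calc. Var. \textbf{26} (2020), Paper No.~40.

\bibitem{CP} M.~Carioni and A.~Pluda, \emph{On different notions of calibrations for minimal partitions and minimal networks in $\mathbb{R}^2$}, arXiv:1805.11397.

\bibitem{CCP} A.~Chambolle, D.~Cremers and T.~Pock, \emph{A convex approach to minimal partitions}, SIAM J. Imaging Sci. \textbf{5} (2012), 1113--1158.

\bibitem{Chi} D.~R.~J.~Chillingworth, \emph{Winding numbers on surfaces, I}, Math. Ann. \textbf{196} (1972), 218--249.

\bibitem{Fed} H.~Federer, \emph{Real flat chains, cochains and variational problems}, Indiana Univ. Math. J. \textbf{24} (1974), 351--407.

\bibitem{FHLS} J.~Fischer, S.~Hensel, T.~Laux and T.~M.~Simon, \emph{Local minimizers of the interface length functional based on a concept of local paired calibrations}, preprint (2022).

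\bibitem{Has} R.~Hassin, \emph{Maximum flow in $(s,t)$ planar networks}, Inform. Process. Lett. \textbf{13} (1981), 107.

\bibitem{Kle} P.~N.~Klein, \emph{Multiple-source shortest paths in planar graphs}, Proc. 16th ACM--SIAM Symposium on Discrete Algorithms (2005), 146--155.

\bibitem{LM} G.~Lawlor and F.~Morgan, \emph{Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms}, Pacific J. Math. \textbf{166} (1994), 55--83.

\bibitem{MM} A.~Marchese and A.~Massaccesi, \emph{The Steiner tree problem revisited through rectifiable $G$-currents}, Adv. Calc. Var. \textbf{9} (2016), 19--39.

\bibitem{PP} A.~Pluda and M.~Pozzetta, \emph{Minimizing properties of networks via global and local calibrations}, arXiv:2206.11034.

\bibitem{Vic} R.~Vicari, \emph{Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation}, arXiv:2002.07912.

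\end{thebibliography}

\end{document}
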